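# Autoregressive Noise Beneath a Linear Recurrence: The Exact Identification Rate and a Sharp Threshold at Order T/4

Claude

*Autonomous unpublished manuscript*

## Abstract

SAMoSSA (Alomar, Dahleh, Mann and Shah) estimates the deterministic part of a time series and then fits an autoregressive (AR) model to the residuals. Given $N$ series of length $T$ whose deterministic parts obey linear recurrences of order $k$, it identifies the AR parameters with squared error $\tilde O(1/T+k/\sqrt{NT})$. We determine how far this guarantee can be improved. For every $\kappa<1/4$ and all $k\le\kappa T$, the minimax squared error is of order

$$\frac1T+\frac{k^2}{T^2\log^2(e+k^2/T)},$$

with no condition on amplitudes, frequency separation or singular values. The noise model can therefore be learned when $k$ is proportional to $T$, although the deterministic part then cannot. The constant $1/4$ is sharp. Above it, we construct recurrences that hide even the sign of an AR(1) coefficient.

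## 1 Introduction

**Background.** A common way to learn the stationary part of a time series is to remove its trend and seasonality first. Alomar et al. [1] gave finite-sample guarantees for this practice, with multivariate Singular Spectrum Analysis (mSSA) [2] as the first stage. Their Theorem 4.1 bounds the mean squared error $\mathsf{EstErr}$ of that stage by $\tilde O(k/\sqrt{NT})$ under a balanced spectra assumption. Their Theorem 4.2 bounds the squared error of the AR parameters by $\tilde O(1/T+\mathsf{EstErr})$. For one series, these bounds give consistency when $k\ll\sqrt T$.

This leaves three questions. (i) How much accuracy must be lost to the deterministic component? (ii) Can the noise be identified when that component cannot be estimated? (iii) At what order does identification become impossible? We answer all three for linear recurrences.

**Setup.** We observe

$$y(t)=f(t)+x(t),\qquad x(t)=\sum_{i=1}^p\alpha_i\,x(t-i)+\eta(t),\qquad t\in[T],\tag{1}$$

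where $f$ obeys an unknown linear recurrence of order $k$ and $x$ is stationary. Section 2 shows how the results apply to any number of series.

**Goal.** We seek the smallest worst-case value of $\mathbb E\|\widehat\alpha-\alpha\|_2^2$ over all estimators.

**Contributions.**

*(a) A lower bound for every estimator.* Theorem 4.1 shows that the rate in the abstract cannot be beaten, even for Gaussian AR(1) noise with known innovation variance.

*(b) A matching upper bound below order $T/4$.* Theorem 4.2 attains this rate, including its logarithm, for sub-gaussian innovations of unknown law. The estimator never estimates $f$. It cancels a candidate noise by adding imaginary noise, and then tests whether the remaining Hankel matrix has low rank.

*(c) A counterexample above order $T/4$.* Theorem 4.3 makes the AR(1) coefficients $+\lambda$ and $-\lambda$ asymptotically indistinguishable. Its main ingredient is an approximation result. A stationary process occupying half of the frequencies has about $T/2$ degrees of freedom, yet it lies within distance $o(1)$ of a recurrence of order about $T/4$.

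**Related Work.**

*Recurrences in noise.* The classical theory of sinusoids in stationary noise keeps their number fixed [3]. For arbitrary recurrences in white Gaussian noise, Ostrovskii [4] estimates $f$ with mean squared error $\tilde O(k/T)$. Inserting even this rate into the perturbation bound of [1] would give only $\tilde O(k/T)$ for $\alpha$.

*Sparse means.* The closest results concern the variance of white Gaussian noise beneath a vector that is $k$-sparse in a known basis. Following the Fourier methods of Cai and Jin [5], Comminges, Collier, Ndaoud and Tsybakov [6] found the minimax rate for that problem. Kotekal and Gao [7] extended it to all $k<T/2$. Our rate has the same formula as theirs, and Theorem 4.1 transfers their type of lower bound to AR noise. Their estimators need uncontaminated coordinates, whereas one sinusoid off the Fourier grid can contaminate every Fourier coefficient by an arbitrary amount. To our knowledge, the upper bound for recurrences and the threshold $T/4$ are new.

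*Tools.* Unbiased estimation by inverting the heat flow goes back to Kolmogorov (see [8]), and its implementation by imaginary noise to Stefanski [9]. Bulk singular values are used to estimate noise levels in [10]. Lemma A.2 is a Wegner-type estimate; Sen and Virág [11] proved a related bound for random Toeplitz matrices. We combine tests in the manner of Le Cam and Birgé [12].

## 2 Model

**Deterministic Non-Stationary Component.** Let $\mathcal F_k$ consist of all $f\in\mathbb R^T$ for which there are real $b_1,\dots,b_k$ with

$$f(t)=\sum_{i=1}^k b_if(t-i),\qquad k<t\le T.$$

**Assumption 2.1.** $f\in\mathcal F_k$.

These classes cover sums of products of polynomials, exponentials and harmonics.

**Stochastic Stationary Component.** Fix $p\ge1$, $\lambda_\star\in(0,1)$ and $K_0\ge1$. Let $\Theta$ consist of the pairs $\theta=(\alpha,\sigma)$ such that $\sigma\in[1/2,2]$ and all roots of $z^p-\sum_i\alpha_iz^{p-i}$ have modulus at most $\lambda_\star$.

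**Assumption 2.2.** The process $x$ is stationary with parameter $\theta\in\Theta$. Its innovations are i.i.d. and centered, have variance $\sigma^2$, and are sub-gaussian with variance proxy $K_0\sigma^2$.

Integrals over frequencies, and the measure $|B|$ of a set of frequencies, use the uniform probability measure on the circle. The spectral density of $x$ satisfies

$$S_\theta(\omega)=\frac{\sigma^2}{|1-\sum_j\alpha_je^{ij\omega}|^2}\in[s_-,s_+],\qquad s_-=\tfrac14(1+\lambda_\star)^{-2p},\quad s_+=4(1-\lambda_\star)^{-2p}.$$

For a bounded even function $D\ge0$, let $g_D$ denote a centered stationary Gaussian process with spectral density $D$. Different such processes in one formula are independent.

**Model Implications.** Every Hankel or Page matrix of a sequence in $\mathcal F_k$ has rank at most $k$. Finite filtering and multiplication by $(-1)^t$ do not increase the order. Multiplying characteristic polynomials shows that $\mathcal F_k+\mathcal F_{k'}\subseteq\mathcal F_{k+k'}$.

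In the factor model of [1], if the $R$ fundamental series are recurrences of order $G$, then each $f_n$ lies in $\mathcal F_{RG}$. Our upper bound thus applies to each series with $k=RG$. Our lower bounds hold for every $N$ under Assumptions 2.1–2.4 of [1]: take $R=1$, $G=k$ and $f_2=\dots=f_N=0$.

The following standard fact limits any analysis that passes through $\mathsf{EstErr}=\|\widehat f-f\|_2^2/T$.

**Proposition 2.1.** For $k\le T$ and standard white Gaussian noise, every estimator has $\sup_{f\in\mathcal F_k}\mathbb E\,\mathsf{EstErr}\ge k/T$.

Indeed, $\mathcal F_k$ contains the $k$-dimensional space of polynomials of degree below $k$, and the minimax risk for a Gaussian mean in $\mathbb R^k$ is $k$.

## 3 Algorithm

Put

$$\ell=\log(e+k^2/T),\qquad r=\frac1{\sqrt T}+\frac{k}{T\ell},\qquad d(\theta,\theta')=\|S_\theta-S_{\theta'}\|_\infty .$$

The algorithm uses constants $v_1,\tau,m,M$, which are chosen in Appendix C. Let $L=\lfloor(T-m+1)/2\rfloor$ and $\overline{\operatorname{tr}}=L^{-1}\operatorname{tr}$. For $z\in\mathbb C^{2L-1}$ and $u>0$, define

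$$H(z)=L^{-1/2}\big(z(i+j-1)\big)_{i,j\in[L]},\qquad \psi(x)=1-\Big(\frac{\sin x}x\Big)^2,\qquad \Phi_u(z)=\overline{\operatorname{tr}}\,\psi(uH(z)).$$

The function $\Phi_u$ is entire. For real $z$, it is a smoothed version of the fraction of eigenvalues of $H(z)$ whose modulus exceeds $1/u$.

**Comparing Two Candidates.** Let $\theta,\theta'$ be at distance $d\ge Mr$. The function $\Delta=S_\theta-S_{\theta'}$ has finitely many zeros, so we may label the pair so that $|\{\Delta>0\}|\ge1/2$.

*Filtering.* Let $K$ be the Fejér mean of degree $m$ of $(\Delta/d)_+$, so that $0\le K\le1$. By the Fejér–Riesz theorem, $K(\omega)=|\sum_{j=0}^mh_je^{ij\omega}|^2$ for some real $h_j$. Set

$$z(t)=\sum_{j=0}^mh_j\,y(t+m-j),\qquad t\in[2L-1].$$

*Deconvolution.* With $u^2=\min\{v_1/d,\ \ell/(32s_+)\}$, compute

$$\widehat\Phi(z)=\mathbb E\,\Phi_u\big(z+g_{2\tau d}+i\,g_{KS_{\theta'}}\big).\tag{2}$$

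The expectation is over the two auxiliary processes only. It is real by conjugation symmetry. The imaginary noise cancels the filtered noise of model $\theta'$. The white noise $g_{2\tau d}$ keeps the remaining spectral density nonnegative.

*Decision.* Declare that $\theta$ beats $\theta'$ if $\widehat\Phi(z)>k/L+4\tau u^2d$. Otherwise $\theta'$ beats $\theta$.

**Selecting a Candidate.** Let $\Theta_r$ be a maximal $r$-separated subset of $(\Theta,d)$, and compare all its pairs at distance at least $Mr$. Let $\operatorname{rad}(\theta)$ be the largest distance from $\theta$ to a candidate that beats it, or zero if there is none. Output a minimizer $\widehat\theta=(\widehat\alpha,\widehat\sigma)$ of $\operatorname{rad}$.

## 4 Results

We study the minimax risk

$$\mathcal R(T,k)=\inf_{\widehat\alpha}\ \sup\ \mathbb E\|\widehat\alpha-\alpha\|_2^2,$$

where the supremum is over models (1) satisfying Assumptions 2.1 and 2.2. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p,\lambda_\star,K_0$ and the number $\kappa$ below.

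### 4.1 Lower Bound on the Identification Error

**Theorem 4.1.** For $T\ge2$ and $1\le k\le T$,

$$\mathcal R(T,k)\ge c\left(\frac1T+\frac{k^2}{T^2\log^2(e+k^2/T)}\right),$$

where $c$ depends only on $\lambda_\star$. This holds already for Gaussian AR(1) noise with $\sigma=1$.

The proof is in Appendix B.

### 4.2 Identification Below Order T/4

**Theorem 4.2.** Fix $\kappa<1/4$. For $1\le k\le\kappa T$,

$$\mathcal R(T,k)\le C\left(\frac1T+\frac{k^2}{T^2\log^2(e+k^2/T)}\right).$$

For $T\ge C$, the estimator of Section 3 attains this bound.

Since [1] assumes $N\le T$, we have $k^2/T^2\le k/\sqrt{NT}$. Thus, for recurrences, our rate is at least as good as theirs for every $N$. For one series with $k=\sqrt T$, their bound is of constant order and ours is $1/T$. For $k=\lfloor\kappa T\rfloor$, the risk is of order $1/\log^2T$, while Proposition 2.1 shows that $f$ cannot be estimated consistently. The proof is in Appendix C.

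### 4.3 Impossibility Above Order T/4

**Theorem 4.3.** Fix $\kappa>1/4$ and $\lambda\in(0,1)$. Let $x_+$ and $x_-$ be stationary Gaussian AR(1) processes with coefficients $+\lambda$ and $-\lambda$ and with $\sigma=1$. There are random $f_+,f_-\in\mathcal F_{\lfloor\kappa T\rfloor}$, independent of the noise, such that the total variation distance between the laws of $f_++x_+$ and $f_-+x_-$ on $[T]$ tends to zero. Consequently,

$$\liminf_{T\to\infty}\mathcal R(T,\lfloor\kappa T\rfloor)\ge\lambda_\star^2.$$

For $p=1$, the estimator $\widehat\alpha=0$ has risk at most $\lambda_\star^2$. So in that case the limiting risk jumps at $\kappa=1/4$ from zero to the risk of ignoring the data. The proof is in Appendix D.

## 5 Discussion and Limitations

The AR parameters can be learned at the parametric rate exactly when $k=O(\sqrt T)$. They can be learned consistently up to order $T/4$, well past the range in which the deterministic component can be recovered.

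Our upper bound concerns recurrences. The Page-rank assumption of [1] also admits other sequences, such as isolated spikes, which it does not cover. Our lower bounds impose neither balanced spectra nor a fixed bound on $\max_t|f(t)|$, so faster rates may be possible under those restrictions.

The estimator uses the value of $k$ and is not designed for computational efficiency. We do not determine the behavior at $\kappa=1/4$ or the optimal dependence on $p$ and $\lambda_\star$.

## Appendix A. Spectral Statistics of Random Hankel Matrices

**Lemma A.1.** Let $W=H(g_D)$ with $D\le s$. For every real $t$,

$$\mathbb E\,\overline{\operatorname{tr}}\,W^2=\int D,\qquad \mathbb E\,\overline{\operatorname{tr}}\,e^{tW}\le e^{st^2/2},\qquad \mathbb E\,\overline{\operatorname{tr}}\,W^4\le40s^2.$$

*Proof.* The first identity follows by summing the variances of the entries. The trace exponential is convex, so adding $g_{s-D}$ to $g_D$ can only increase its expectation. We may therefore assume $D\equiv s$ in the second claim. It then follows from Lemma E.1(b), because $\sum_jH(e_j)^2=I$. The third claim follows from $x^4\le24\cosh x$ applied to $W/\sqrt s$. ∎

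The next lemma shows that noise on a band $B$ keeps a fraction of about $|B|$ of the eigenvalues away from zero, whatever symmetric matrix is added.

**Lemma A.2.** Let $A$ be any real symmetric $L\times L$ matrix, and suppose $D\ge d_0>0$ on $B$. Let $n_\beta$ be the number of eigenvalues of $A+H(g_D)$ in $[-\beta,\beta]$. Then

$$\mathbb E\Big(\frac{n_\beta}L-1+|B|\Big)_+^2\le\frac{\pi\beta}{d_0}\Big(\int D\Big)^{1/2}.$$

*Proof.* Write $W=H(g_D)$, and let $(\lambda_i,v_i)$ be real orthonormal eigenpairs of $A+W$. Put $\widehat v_i(\omega)=\sum_av_i(a)e^{ia\omega}$ and

$$\chi(\omega)=\frac1L\sum_{|\lambda_i|\le\beta}|\widehat v_i(\omega)|^2.$$

By orthonormality, $0\le\chi\le1$ and $\int\chi=n_\beta/L$.

Let $F(x)=\arctan(x/\beta)$. Its divided differences $F[x,x']$ are nonnegative everywhere and at least $1/(2\beta)$ on $[-\beta,\beta]^2$. Let $W'$ be an independent copy of $W$. Gaussian integration by parts and the derivative formula for matrix functions [14, Theorem V.3.3] give

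$$\mathbb E\operatorname{tr}\big(WF(A+W)\big)=\mathbb E\sum_{i,j}F[\lambda_i,\lambda_j]\,(v_i^\top W'v_j)^2 .$$

Given $W$, the variable $v_i^\top W'v_j$ is the inner product of the noise with the convolution $L^{-1/2}v_i*v_j$. Its variance is therefore $L^{-1}\int D|\widehat v_i|^2|\widehat v_j|^2$, and the right side is at least $\frac L{2\beta}\mathbb E\int D\chi^2$.

The left side is at most $\frac\pi2\mathbb E\operatorname{tr}|W|\le\frac\pi2L(\int D)^{1/2}$. Hence $d_0\,\mathbb E\int_B\chi^2\le\pi\beta(\int D)^{1/2}$. Finally,

$$n_\beta/L-1+|B|\le\int_B\chi\le\Big(\int_B\chi^2\Big)^{1/2}.\qquad∎$$

**Lemma A.3.** Consider one comparison of Section 3, with $L\ge T/3$. Let $S$ be the true spectral density, and suppose

$$D:=K(S-S_{\theta'})+2\tau d\ge0.$$

Let $\bar f$ be the filtered version of $f$, and put $\mu=\mathbb E\,\Phi_u(\bar f+g_D)$. For every $q\ge2$,

$$\big(\mathbb E|\widehat\Phi(z)-\mu|^q\big)^{1/q}\le C_q\,r,$$

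uniformly in $f$.

*Proof.* **Step 1: Derivative bounds.** We have $\psi(x)=1-\int e^{isx}\nu(ds)$, where $\nu$ is the triangular law on $[-2,2]$. For real vectors $a,g$, the matrix $X=isuH(a+ig)$ has Hermitian part $Y=-suH(g)$, which does not depend on $a$. Lemma E.1(a) gives $|\operatorname{tr}e^X|\le\operatorname{tr}e^Y$. With Lemma A.1, this bound and the ones below justify the exchanges of expectations and derivatives.

For a real direction $w$, put $E=isuH(w)$. The first derivative of $\operatorname{tr}e^X$ along $w$ is $\operatorname{tr}(Ee^X)$. Its modulus is at most $\|E\|_F(\operatorname{tr}e^{2Y})^{1/2}$.

By Duhamel's formula, the $n$-th derivative is an average of $\operatorname{tr}(Ee^{t_1X}\cdots Ee^{t_nX})$ over $t_i\ge0$ with $\sum t_i=1$. Hölder's inequality with exponents $1/t_i$ and Lemma E.1(a) bound it by $\|E\|_{\rm op}^n\operatorname{tr}e^Y$.

Now $\|H(w)\|_F\le\|w\|_2$ and $\|H(w)\|_{\rm op}\le\|w\|_1/\sqrt L$. Since $KS_{\theta'}\le s_+$, Lemma A.1 gives, at every real point,

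$$|\partial_w\widehat\Phi|\le\frac{2u\|w\|_2}{\sqrt L}e^{4s_+u^2},\qquad |\partial_w^n\widehat\Phi|\le\Big(\frac{2u\|w\|_1}{\sqrt L}\Big)^ne^{2s_+u^2}.$$

Write $z=\bar f+\sum_j\eta(j)w_j$. The vectors $w_j$ are shifts, restricted to the window, of one impulse response whose $\ell_1$ norm is at most $\sqrt{m+1}(1-\lambda_\star)^{-p}$. Hence

$$\|w_j\|_1\le C,\qquad \sum_j\|w_j\|_1\le CT,\qquad \Big\|\sum_ja_jw_j\Big\|_2\le C\|a\|_2.$$

Regard $G=\widehat\Phi(z)$ as a function of the innovations. Put $\Lambda=e^{\ell/4}$ and $b_j=\sup|\partial_j^2G|$. Using $u^2\le\ell/(32s_+)$, we obtain

$$\sum_j(\partial_jG)^2\le\frac{C\Lambda^2}T,\qquad \sum_jb_j^2\le\frac{C\Lambda^2}T,\qquad \sum_j\sup|\partial_j^3G|\le\frac{C\Lambda}{\sqrt T}.\tag{3}$$

**Step 2: The Gaussian mean.** For Gaussian innovations, the argument of $\Phi_u$ in (2) has the law of $\bar f+g_D+(g'+ig)$, where $g,g'$ are independent copies of $g_{KS_{\theta'}}$. Multiplying $g'+ig$ by $e^{i\phi}$ preserves its law. Averaging over $\phi$ and using the mean value property of entire functions gives $\mathbb EG=\mu$.

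**Step 3: General innovations.** In this step and the next we may keep only finitely many innovations. The bounds do not depend on their number, and they pass to the limit because $\widehat\Phi$ is Lipschitz.

Following Lindeberg, replace the innovations one at a time by $N(0,\sigma^2)$ variables. The first two moments agree, so Taylor's formula and (3) give $|\mathbb EG-\mu|\le C\Lambda/\sqrt T$.

**Step 4: Fluctuations.** Let $\mathcal G_j$ be generated by the innovations up to time $j$. Put

$$\delta_j=\mathbb E[G\mid\mathcal G_j]-\mathbb E[G\mid\mathcal G_{j-1}],\qquad a_j=\mathbb E[\partial_jG\mid\mathcal G_{j-1}].$$

As a function of $\eta(j)$, the variable $\mathbb E[G\mid\mathcal G_j]$ has mean derivative $a_j$ and second derivative bounded by $b_j$. Therefore $|\delta_j-a_j\eta(j)|\le Cb_j(1+\eta(j)^2)$. Lemma E.2(a) now gives

$$\mathbb E|G-\mathbb EG|^q\le C_q\,\mathbb E\Big(\sum_j(a_j^2+b_j^2)\Big)^{q/2}.$$

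Since $a_j^2\le\mathbb E[(\partial_jG)^2\mid\mathcal G_{j-1}]$, Lemma E.2(b) and (3) bound the right side by $C_q(\Lambda^2/T)^{q/2}$.

Finally, $(e+x)^{1/4}\le C(1+\sqrt x/\log(e+x))$ for $x\ge0$. Taking $x=k^2/T$ gives $\Lambda/\sqrt T\le Cr$. ∎

## Appendix B. Proof of Theorem 4.1

Write $\mathsf H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$. Then $\mathrm{TV}\le\mathsf H$, and $\mathsf H^2$ is subadditive over products. We first prove a version of the scalar construction in [5, 6], using moment matching as in [13].

**Lemma B.1.** For an integer $m\ge2$ and $\vartheta\ge0$, there are laws $\pi_0,\pi_1$ on $\mathbb R$, each with mass at most $2m\vartheta$ outside zero, such that

$$\mathsf H^2\big(\pi_0*N(0,1),\ \pi_1*N(0,1+\vartheta)\big)\le4m^2\vartheta^2e^{-m}.$$

*Proof.* Put $a=\sqrt m/e$. For a polynomial $P$ of degree at most $m$, Bernstein's inequality applied to $P(a\sin t)$ gives $a^2|P''(0)|\le m^2\sup_{[-a,a]}|P|$. By Hahn–Banach, there is a signed measure $\rho$ on $[-a,a]$ with $\int P\,d\rho=P''(0)/2$ for all such $P$, and with $\|\rho\|\le e^2m/2\le4m$. Its total mass is zero, so its parts $\rho_+$ and $\rho_-$ have equal mass, at most $2m$.

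For $s\in[0,1]$, let $\pi_s$ be the compound Poisson law with intensity measure $\vartheta((1-s)\rho_++s\rho_-)$. It has mass at most $2m\vartheta$ outside zero. Put $\mu_s=\pi_s*N(0,s\vartheta)$ and $p_s=\mu_s*\varphi$, where $\varphi$ is the standard normal density. Differentiating characteristic functions gives

$$\partial_sp_s=\vartheta\,\mu_s*V,\qquad V=\tfrac12\varphi''-\rho*\varphi.$$

In the Hermite expansion of $V/\varphi$, all terms of degree at most $m$ cancel. Thus

$$\int\frac{V^2}\varphi=\sum_{j>m}\frac{(\int x^jd\rho)^2}{j!}\le16m^2\sum_{j>m}\Big(\frac{ea^2}j\Big)^j\le16m^2e^{-m}.$$

By Cauchy–Schwarz, $(\mu_s*V)^2\le p_s\cdot(\mu_s*(V^2/\varphi))$. Hence $\|\partial_s\sqrt{p_s}\|_2^2\le4m^2\vartheta^2e^{-m}$. Integrating over $s$ proves the claim. ∎

**Step 1: Diagonalization.** We compare standard white noise with Gaussian AR(1) noise having $\sigma=1$ and coefficient $\delta\in(0,1/4]$. The precision matrix of the latter is tridiagonal. Its diagonal is $(1,1+\delta^2,\dots,1+\delta^2,1)$ and its off-diagonal entries are $-\delta$.

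The interior rows of the eigenvector equation show that every eigenvector lies in $\mathcal F_2$. By Gershgorin's theorem, the eigenvalues lie in $[(1-\delta)^2,(1+\delta)^2]$. In an orthonormal eigenbasis, both noises therefore have independent coordinates. In coordinate $j$, the larger variance is $1+\vartheta_j$ times the smaller, with $\vartheta_j\le4\delta$.

**Step 2: The priors.** Set

$$c_0=\min\{1/80,\lambda_\star\},\qquad m=\lceil\ell\rceil+1,\qquad \delta=\frac{c_0k}{mT}.$$

Draw the coordinates of $f$ independently from the laws of Lemma B.1 with $\vartheta=\vartheta_j$, scaled by the smaller standard deviation. In each coordinate, the hypothesis with the smaller variance uses $\pi_0$ and the other uses $\pi_1$. The two laws of $y$ then satisfy

$$\mathsf H^2\le64Tm^2\delta^2e^{-m}=64c_0^2(k^2/T)e^{-m}\le64c_0^2 .$$

Under either prior, the expected number of nonzero coordinates is at most $8m\delta T=8c_0k$. So with probability at least $1-16c_0$ there are at most $k/2$ of them, and then $f\in\mathcal F_k$. After conditioning both priors on this event, $\mathrm{TV}\le8c_0+32c_0\le1/2$. Lemma E.5 and $m\le3\ell$ give

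$$\mathcal R(T,k)\ge\delta^2/8\ge ck^2/(T\ell)^2.$$

**Step 3: The parametric term.** Take $f=0$ and $\delta=c_0/\sqrt T$. Since $\mathsf H^2(N(0,1),N(0,1+\vartheta))\le\vartheta^2/8$, the two laws of $y$ have $\mathsf H^2\le2c_0^2$. Lemma E.5 gives $\mathcal R(T,k)\ge c/T$. ∎

## Appendix C. Proof of Theorem 4.2

### C.1 Choice of Constants

Put $\varepsilon=(1/2-2\kappa)/5$. For a compared pair, $\Delta=S_\theta S_{\theta'}U$, where $U=1/S_{\theta'}-1/S_\theta$ is a cosine polynomial of degree at most $p$. Also,

$$d/s_+^2\le\|U\|_\infty\le d/s_-^2.\tag{4}$$

Cosine polynomials of degree at most $p$ and norm one form a compact set, and each has finitely many zeros. Hence the measure of the set where such a polynomial has modulus at most $t$ tends to zero with $t$, uniformly. There is therefore a constant $b\in(0,1]$ such that, for every compared pair,

$$B=\{\Delta\ge bd\}\quad\text{satisfies}\quad|B|\ge1/2-\varepsilon .$$

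Define

$$v_1=\frac{2\pi^2}{b^4\varepsilon^5},\qquad t_0=\frac{b^2}{1280v_1},\qquad \tau=\min\Big\{\frac{\varepsilon}{5v_1},\frac{t_0b^2}{192}\Big\},\qquad M=\frac{192s_+}\tau .$$

By (4) and Bernstein's inequality, the functions $(\Delta/d)_+$ have a common Lipschitz constant. We can thus fix a constant $m$ such that $\|K-(\Delta/d)_+\|_\infty\le\tau$ for every pair.

Bounded values of $T$ are absorbed into $C$, because $\Theta$ is bounded. We may therefore assume $L\ge T/3$ and $k/L\le1/2-4\varepsilon$.

### C.2 Error of One Comparison

**Lemma C.1.** If the true spectral density $S$ is within $\tau d$ of one candidate's density in the uniform norm, that candidate loses with probability at most $C_q(r/d)^q$, for every $q\ge2$.

*Proof.* Use $D$ and $\mu$ from Lemma A.3. Put $v=u^2d\le v_1$, $A=H(\bar f)$ and $W=H(g_D)$.

The function $\bar\psi(x)=\min\{1,x^2\}$ satisfies $\bar\psi/4\le\psi\le\bar\psi$. Since $A$ has rank at most $k$, interlacing of singular values gives

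$$\big|\overline{\operatorname{tr}}\,\bar\psi(u(A+W))-\overline{\operatorname{tr}}\,\bar\psi(uW)\big|\le k/L.\tag{5}$$

*The truth is near $\theta'$.* Here $0\le D\le3\tau d$. By (5) and Lemma A.1,

$$\mu\le k/L+3\tau v.\tag{6}$$

*The truth is near $\theta$.* Here $D=K\Delta+K(S-S_\theta)+2\tau d$, so

$$d\,(\Delta/d)_+^2\le D\le2d.$$

In particular, $D\ge0$ everywhere and $D\ge b^2d$ on $B$. We claim that

$$\mu\ge k/L+5\tau v.\tag{7}$$

First suppose $v=v_1$. Apply Lemma A.2 with $\beta=1/(u\sqrt\varepsilon)$. Its right side is at most $\pi\sqrt2/(b^2\sqrt{\varepsilon v_1})=\varepsilon^2$, so $\mathbb E\,n_\beta/L\le1/2+2\varepsilon$. Each eigenvalue $\lambda$ with $|\lambda|>\beta$ has $\psi(u\lambda)\ge1-\varepsilon$. Hence

$$\mu\ge(1-\varepsilon)(1/2-2\varepsilon)\ge1/2-3\varepsilon\ge k/L+\varepsilon\ge k/L+5\tau v.$$

Now suppose $v<v_1$. Then $v=d\ell/(32s_+)$, and $d\ge Mr$ gives $\tau v\ge6k/T\ge2k/L$. We have $\bar\psi(x)\ge t_0x^2-t_0^2x^4$ and $\int D\ge b^2d/4$. By Lemma A.1,

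$$\mathbb E\,\overline{\operatorname{tr}}\,\bar\psi(uW)\ge t_0v\,(b^2/4-160t_0v)\ge t_0b^2v/8\ge24\tau v.$$

With (5), this gives $\mu\ge6\tau v-k/L\ge k/L+5\tau v$, which proves (7).

By (6) and (7), a wrong decision requires $|\widehat\Phi(z)-\mu|\ge\tau v$. Since $d\le s_+$ and $\ell\ge1$, we have $u^2\ge c$, so $\tau v\ge cd$. Lemma A.3 and Markov's inequality finish the proof. ∎

### C.3 From Comparisons to Estimation

Let $\theta^*$ be the true parameter, and choose $\theta_0\in\Theta_r$ within distance $r$ of it. Since $M\tau\ge1$, Lemma C.1 applies to every comparison involving $\theta_0$.

By (4), the map $\theta\mapsto1/S_\theta$ is bi-Lipschitz into a normed space of dimension $p+1$. So at most $C2^{j(p+1)}$ points of $\Theta_r$ lie within $2^{j+1}r$ of $\theta_0$. Taking $q=p+4$ and summing over dyadic shells gives

$$\mathbb E\operatorname{rad}(\theta_0)^2\le Cr^2\sum_{j\ge0}2^{j(p+1)}\,2^{2j}\,2^{-j(p+4)}\le Cr^2 .$$

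If $d(\widehat\theta,\theta_0)\ge Mr$, one of these two candidates beats the other. In that case

$$d(\widehat\theta,\theta_0)\le\max\{\operatorname{rad}(\widehat\theta),\operatorname{rad}(\theta_0)\}=\operatorname{rad}(\theta_0).$$

Thus $\mathbb E\,d(\widehat\theta,\theta^*)^2\le Cr^2$.

Finally, the autocovariances of two models differ by at most $d(\theta,\theta')$, and their covariance matrices are bounded below by $s_-I$. The Yule–Walker equations then give $\|\alpha-\alpha'\|_2\le C\,d(\theta,\theta')$. Hence $\mathbb E\|\widehat\alpha-\alpha\|_2^2\le Cr^2$. ∎

## Appendix D. Proof of Theorem 4.3

### D.1 Approximating a Half-Band Process

**Lemma D.1.** Let $D$ be supported in $[-\pi/2,\pi/2]$, and let $\kappa>1/4$. The Euclidean distance from $(g_D(t))_{t\in[T]}$ to $\mathcal F_{\lfloor\kappa T\rfloor}$ tends to zero in probability.

*Proof.* We interpolate the even samples by a recurrence of order about $T/2$, and then show that half of its roots can be discarded. Fix $\varepsilon\in(0,1/100)$ with $1/4+16\varepsilon<\kappa$. Constants in this proof may depend on $D$ and $\varepsilon$.

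**Step 1: The band edges.** Write $g_D=g_1+g_2$, where $g_1$ carries the frequencies $|\omega|\le\pi/2-\varepsilon$ and $g_2$ carries the rest. The spectral representation of $g_2$ is

$$g_2(t)=2\operatorname{Re}\Big[i^t\int_{\pi/2-\varepsilon}^{\pi/2}e^{i(\omega-\pi/2)t}\,dZ(\omega)\Big].$$

Replace the exponential by its first $J=\lceil e^2\varepsilon T\rceil$ Taylor terms. The remainder is at most $(\varepsilon T)^J/J!\le e^{-J}$. The resulting sequence obeys the recurrence with characteristic polynomial $(w^2+1)^J$. Hence the expected squared distance from $g_2$ to $\mathcal F_{2J}$ is at most $CTe^{-2J}\to0$. It remains to approximate $g_1$.

**Step 2: Reconstruction from even samples.** Choose an odd $m\in[\varepsilon T,\varepsilon T+2]$. With $s=(2+w+w^{-1})/4$, define the classical maximally flat filter

$$\Psi(w)=\sum_{j>m/2}\binom mj s^j(1-s)^{m-j}=\sum_{|j|\le m}\Psi_jw^j .$$

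Then $\Psi(w)+\Psi(-w)=1$, and $0\le\Psi\le1$ on the unit circle. If $\operatorname{Re}w<0$, then $|s|\le|1-s|$, and so

$$|\Psi(w)|\le|4s(1-s)|^{m/2}=|(w-w^{-1})/2|^m.$$

On the arc $\mathcal A=\{e^{i\omega}:|\omega-\pi|\le\pi/2-\varepsilon\}$, the base of this power is at most $\cos\varepsilon$. So there are $\gamma,\delta_0>0$, depending only on $\varepsilon$, such that

$$|\Psi(w)|\le e^{-\gamma T}\quad\text{whenever }\operatorname{dist}(w,\mathcal A)\le\delta_0.\tag{8}$$

By stationarity, we may approximate $g_1$ on the window $\mathcal T=\{m,\dots,m+T-1\}$. Put $n=\lceil(T+2m)/4\rceil$, so that $2n\le T$ for large $T$. With independent standard normal variables $\zeta_j$, define for $0\le j<2n$

$$\xi_j=2g_1(2j)+\zeta_j/T,\qquad a(2j)=\xi_j,\qquad a(2j+1)=0.$$

Apart from the $\zeta_j$, the sequence $a$ equals $g_1(t)+(-1)^tg_1(t)$. These two terms have spectra in $-\mathcal A$ and $\mathcal A$ respectively. By (8),

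$$\mathbb E\sum_{t\in\mathcal T}|(\Psi*a)(t)-g_1(t)|^2\le CTe^{-2\gamma T}+C/T\to0.\tag{9}$$

**Step 3: Exact interpolation.** This step is Prony's construction. Consider the Hankel matrices $(\xi_{i+j})$ and $(\xi_{i+j+1})$, with $0\le i,j<n$. Condition on $g_1$ and apply Lemma A.2 with $L=n$, the constant density $T^{-2}$, the full circle as $B$, and $\beta=T^{-4}$. It shows that each matrix has an eigenvalue in $[-T^{-4},T^{-4}]$ with probability at most $\pi n^2/T^3$.

So with probability tending to one, both inverses have norm at most $T^4$ and $\max_j|\xi_j|\le T$. We work on this event.

Choose real $q_0,\dots,q_n$ with $\sum_j|q_j|=1$ that solve the $n$ equations $\sum_jq_j\xi_{i+j}=0$, $0\le i<n$. The two inverses express all coefficients in terms of $q_n$, or of $q_0$. Consequently,

$$|q_0|,\ |q_n|\ge T^{-7}.\tag{10}$$

The sequence $a$ obeys the recurrence with characteristic polynomial $Q(w)=\sum_jq_jw^{2j}$. Extend it to all $t\ge0$ by this recurrence. For large $|w|$,

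$$\sum_{t\ge0}a(t)w^{-t-1}=P(w)/Q(w),$$

where $\deg P<2n$ and the coefficients of $P$ have absolute sum at most $T^2$. Therefore

$$(\Psi*a)(t)=\sum_{Q(w_*)=0}\operatorname*{Res}_{w=w_*}\frac{\Psi(w)\,w^tP(w)}{Q(w)},\qquad t\in\mathcal T.\tag{11}$$

**Step 4: Discarding roots.** Put $\delta=\min\{\delta_0/2,\gamma/100,1/10\}$, and divide $\mathcal A$ into arcs with lengths in $[\delta/4,\delta/2]$. On the unit circle, $\log|Q|\le0$, while Jensen's formula and (10) give $\int\log|Q|\ge-7\log T$. For large $T$, each arc thus contains a point $w_0$ with $|Q(w_0)|\ge e^{-\delta T}$.

On the disc $|w-w_0|\le4e\delta$, we have $|Q(w)/Q(w_0)|\le e^{12\delta T}$. Lemma E.3 provides a circle centered at $w_0$, with radius in $[\delta,2\delta]$, on which $|Q|\ge e^{-85\delta T}$.

Let $\Omega$ be the union of the open discs bounded by these circles and of their complex conjugates. It contains the $\delta/4$-neighborhood of $\mathcal A$ and lies within distance $2\delta$ of $\mathcal A$. Its boundary has length at most $C$. On that boundary, (8) holds, and

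$$|Q|\ge e^{-85\delta T},\qquad |w^tP(w)|\le T^2e^{6\delta T}\quad(t\in\mathcal T).$$

By the residue theorem, the roots inside $\Omega$ contribute at most $CT^2e^{(91\delta-\gamma)T}$ to (11). This is exponentially small, uniformly in $t\in\mathcal T$.

**Step 5: Counting.** By (10) and Lemma E.4, at least a fraction $1/2-\varepsilon/\pi-o(1)$ of the $2n$ roots lie in $\Omega$. So for large $T$, at most $(1+\varepsilon)n$ roots lie outside, counted with multiplicity.

These remaining roots are closed under conjugation. Their contribution to (11) is therefore real, and it obeys the real recurrence with exactly these characteristic roots. With (9) and Step 1, we obtain an approximation to $g_D$ with vanishing error and order at most

$$(1+\varepsilon)n+2J\le(1/4+16\varepsilon)T.\qquad∎$$

### D.2 The Two Models

The spectral densities of $x_\pm$ are $S_\pm(\omega)=(1+\lambda^2\mp2\lambda\cos\omega)^{-1}$. The function $D=(S_+-S_-)_+$ is supported in $[-\pi/2,\pi/2]$, and

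$$S_-(\omega)+D(\omega)=\max\{S_+(\omega),S_-(\omega)\}=S_+(\omega)+D(\omega+\pi).$$

Let $g=g_D$ be independent of the noise. The Gaussian processes $g(t)+x_-(t)$ and $(-1)^tg(t)+x_+(t)$ then have exactly the same law.

Fix a countable dense subset of $\mathcal F_{\lfloor\kappa T\rfloor}$. Let $f_-$ be its first element whose distance to $g$ is within $1/T$ of the infimum, and set $f_+(t)=(-1)^tf_-(t)$. Both are measurable functions of $g$ alone. By Lemma D.1, $\|f_--g\|_2\to0$ in probability.

The noise covariances are at least $I/4$. Conditioning on $g$ shows that replacing $g$ by $f_-$, or $(-1)^tg$ by $f_+$, changes the law of the observations by at most

$$\mathbb E\min\{1,2\|f_--g\|_2\}\to0$$

in total variation. This proves the first claim. The second follows from Lemma E.5 with $\lambda=\lambda_\star$. ∎

## Appendix E. Helper Lemmas

**Lemma E.1.**

(a) [14, Theorem IX.3.1] For every complex square matrix $X$ and every Schatten norm, $\|e^X\|\le\|e^{(X+X^*)/2}\|$.

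(b) [15, Lemmas 3.4 and 4.3] For real symmetric $A_j$ and independent standard normal $\zeta_j$,

$$\mathbb E\operatorname{tr}\exp\Big(\sum_j\zeta_jA_j\Big)\le\operatorname{tr}\exp\Big(\tfrac12\sum_jA_j^2\Big).$$

**Lemma E.2** [16, Theorem 21.1 and Lemma 16.1]. Let $(\mathcal G_j)$ be a filtration and $q\ge2$.

(a) Martingale differences $\delta_j$ satisfy

$$\mathbb E\Big|\sum_j\delta_j\Big|^q\le C_q\,\mathbb E\Big(\sum_j\mathbb E[\delta_j^2\mid\mathcal G_{j-1}]\Big)^{q/2}+C_q\sum_j\mathbb E|\delta_j|^q.$$

(b) Arbitrary nonnegative variables $Y_j$ satisfy

$$\mathbb E\Big(\sum_j\mathbb E[Y_j\mid\mathcal G_{j-1}]\Big)^{q/2}\le C_q\,\mathbb E\Big(\sum_jY_j\Big)^{q/2}.$$

**Lemma E.3** (Minimum modulus). Let $F$ be holomorphic on $|w|\le4e\delta$, with $F(0)=1$ and $|F|\le M_0$. Then $|F|\ge M_0^{-7}$ on some circle centered at zero with radius in $[\delta,2\delta]$.

*Proof.* By [17, Chapter I, Theorem 11], for $0<\beta\le3e/2$ we have $\log|F|\ge-(2+\log\frac{3e}{2\beta})\log M_0$ on $|w|\le2\delta$, outside discs whose radii sum to at most $8\beta\delta$. Take $\beta=1/20$. The diameters then sum to less than $\delta$, so one of the circles avoids all these discs. ∎

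**Lemma E.4** (Erdős–Turán and Jensen; see [18]). Let $\sum_{j=0}^n c_jw^j$ be a sequence of polynomials with $n\to\infty$ and

$$\log\frac{\sum_j|c_j|}{\sqrt{|c_0c_n|}}=o(n).$$

Then the empirical distribution of their roots converges weakly to the uniform law on the unit circle.

**Lemma E.5** (Le Cam). Take two admissible noise models with coefficients $\alpha,\alpha'$, each combined with an independent random element of $\mathcal F_k$. If $P,P'$ are the resulting laws of $y$, then

$$\mathcal R(T,k)\ge\tfrac14\|\alpha-\alpha'\|_2^2\,\big(1-\mathrm{TV}(P,P')\big).$$

*Proof.* The worst-case risk is at least the average of the two mixture risks. Integrate $\|\widehat\alpha-\alpha\|_2^2+\|\widehat\alpha-\alpha'\|_2^2\ge\frac12\|\alpha-\alpha'\|_2^2$ against $\frac12\min(dP,dP')$. ∎
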